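# Polynomial Time Combinatorial Search for Outlier Detection with Spectral Bounds on Sub-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A few outliers can ruin a Principal Component Analysis (PCA). We study the problem of discarding exactly $k$ data items so that the rank-$r$ PCA error of the rest is as small as possible. The optimal error is the sum of the eigenvalues that PCA discards. Known algorithms bound their sub-optimality by a fraction of this sum, or by a quantity that grows with the outliers. We give a deterministic search whose sub-optimality is $O(k^\eta)$ times the *Euclidean norm* of the discarded eigenvalues, and also $O(k^{1/3+\eta})$ times the largest of them. It runs in polynomial time for every fixed $r$ and $\eta>0$, and assumes nothing about the data. When the error is spread over many directions, the relative sub-optimality is polynomially small. Under the planted clique hypothesis, the Euclidean norm cannot be replaced by any $\ell_p$ norm with $p>2$.

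## 1 Introduction

Fitting a low dimensional subspace is a basic step in data analysis, and PCA finds the best fit in the least squares sense. Since one corrupted item can move this fit arbitrarily, it is natural to let the algorithm ignore $k$ items of its choice. We consider $n$ items in $\mathbb R^m$ and subspaces of dimension $r$. We write $e^*$ for the smallest achievable error and $e^{**}$ for the error of an algorithm.

Combinatorial search was applied to this problem in (Shah et al. 2018) and accelerated by the Chunk-$A^*$ algorithm of (Wan and Schweitzer 2021). The main guarantee of the latter (their Theorem 3) is $e^{**}\le e^*+\epsilon(u_{\max}-e^{**})$, or equivalently:

$$e^{**}-e^*\le \frac{\epsilon}{1+\epsilon}\,(u_{\max}-e^*). \tag{1}$$

Here $u_{\max}$ is the largest PCA error of a subset left in the fringe. It can be arbitrarily large when the outliers are large, and no polynomial bound on the running time accompanies (1).

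Other studies do bound the running time. The problem is solved exactly in time $n^{O(m^2)}$ in (Simonov et al. 2019). Error $(1+\epsilon)e^*$ is obtained in (Dahiya et al. 2021) in polynomial time for fixed $r$ and $\epsilon$, and in (In et al. 2025) in time exponential in $k$. The algorithms of (Bhaskara and Kumar 2018) exceed both the rank and the number of outliers. Table 1 lists the guarantees that respect both.

| Algorithm | bound on $e^{**}-e^*$ | time |
|---|---|---|
| Chunk-$A^*$ (Wan and Schweitzer 2021) | $\frac{\epsilon}{1+\epsilon}(u_{\max}-e^*)$ | no polynomial bound |
| (Simonov et al. 2019) | $0$ | $n^{O(m^2)}$ |
| (In et al. 2025) | $\epsilon\sum_{j>r}\lambda_j$ | exponential in $k$ |
| (Dahiya et al. 2021) | $\epsilon\sum_{j>r}\lambda_j$ | $n^{\mathrm{poly}(r/\epsilon)}\,\mathrm{poly}(m)$ |
| Chunk-Pivot (this paper) | $O(k^\eta)\min\{(\sum_{j>r}\lambda_j^2)^{1/2},\ k^{1/3}\lambda_{r+1}\}$ | $n^{O(r/\eta^3)}\,m$ |

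Table 1: Guarantees for rank $r$ and exactly $k$ outliers. The $\lambda_j$ are the PCA eigenvalues of the optimal inliers, so that $e^*=\sum_{j>r}\lambda_j$. The constant in $O(k^\eta)$ depends on $r$ and $\eta$.

Errors that depend on the spectrum of the inliers are familiar in robust statistics. See, e.g., (Charikar, Steinhardt, and Valiant 2017; Diakonikolas et al. 2021) for mean estimation, and (Gao et al. 2025) for enclosing balls. Those bounds deteriorate polynomially as the fraction of inliers decreases. The subspace recovery results of (Bakshi and Kothari 2021) require distributional assumptions on the inliers.

### Our Approach

We search over subspaces instead of outlier subsets. A subspace is enlarged repeatedly until it nearly contains the principal components of the unknown inliers. Each enlargement adds the leading eigenvectors of a "pool" of columns, from which most of the harmful outliers have been eliminated.

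The main new step eliminates a chunk of the pool by comparing every column with one guessed inlier, the "pivot". The threshold for each column is scaled by its total correlation with the pool. We prove that either the pool already reveals part of the desired subspace, or some pivot shrinks the Frobenius norm of the outliers' second moment matrix by a power of $k$. A constant number of such steps therefore suffices.

Two ingredients are borrowed. Intersecting the neighborhoods of a few guessed inliers is used in (Błasiok et al. 2024) for semirandom planted cliques, where the inliers are random. The plan of first locating the signal in a moderate number of dimensions, and the "soft elimination" step below, are adapted from (Diakonikolas et al. 2021).

### Our Results

For fixed $r$ and $\eta$ we prove the following:

- The sub-optimality is bounded by the $\ell_2$ norm of the discarded eigenvalues, up to the factor $O(k^\eta)$. The earlier approximation schemes use the $\ell_1$ norm. Our bound does not depend on the size of the outliers.
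- The gap $u_{\max}-e^*$, which enters (1) linearly, enters our bound under a square root.
- Under the planted clique hypothesis, no polynomial time algorithm has the corresponding guarantee for an $\ell_p$ norm with $p>2$, even when $r=1$.

For example, suppose there are $\Theta(n)$ discarded eigenvalues of comparable size. Our relative sub-optimality is then $O(n^{-2/3+\eta})$, where the earlier schemes guarantee a small constant in polynomial time.

When a few discarded eigenvalues dominate, the bound $\epsilon e^*$ can be better than ours. Running both algorithms and keeping the better subset gives both guarantees. Our contribution is theoretical: the constants and exponents are large, and we report no experiments.

### Paper Organization

Section 2 defines the error and the quantities in our bounds. Section 3 describes the algorithm, and Section 4 proves its guarantees. Section 5 compares them with the earlier bounds. The lower bound is in Section 6.

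## 2 The PCA Error and Its Spectrum

Let $X=(x_1\dots x_n)$ be an $m\times n$ matrix, and let $r\ge1$ and $1\le k<n$. Sets of columns are identified with their indices. For a subspace $W$, let $P_W$ and $P_W^\perp$ be the orthogonal projections on $W$ and on its complement. For a positive semidefinite matrix, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue, taken as zero beyond the order of the matrix. The spectral norm is $\|\cdot\|$. The error of an outlier set $S$ is:

$$E(S,r)=\min_{\dim Q\le r}\ \sum_{i\notin S}\|P_Q^\perp x_i\|^2 .$$

Fix a *reference set* $S_*$ of size $k$. It need not be optimal unless we say so. Let $I$ be its complement, and call the columns in $I$ inliers. Let $V$ be a rank-$r$ PCA subspace of $X_I$, and define:

$$\lambda_j=\lambda_j(X_IX_I^T),\qquad \lambda=\lambda_{r+1},\qquad G=P_V^\perp X_I,\qquad e^*=E(S_*,r).$$

The eigenvalues of $G^TG$ are $\lambda_{r+1},\lambda_{r+2},\dots$, so that $\|G\|^2=\lambda$ and $\|G\|_F^2=e^*$. Let $H_t$ be the largest total squared norm of at most $t$ columns of $G$, and put:

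$$\xi_t=\min\Big\{\sum_{j=r+1}^{r+t}\lambda_j^2,\ \ \lambda H_t\Big\}^{1/2}. \tag{2}$$

Running times count real arithmetic operations. As in the earlier search algorithms, an eigendecomposition is treated as an exact step of polynomial cost.

## 3 The Chunk-Pivot Algorithm

The algorithm has one integer parameter $q$, which trades running time for accuracy. It does not need to know $\lambda$ or $\xi_t$.

### The Subspace Graph

A node is a subspace $W$, and its *residual columns* are $z_j=P_W^\perp x_j$. For weights $w\in[0,1]^n$ let $B_w=\sum_j w_jz_jz_j^T$. A set $J$ is identified with its 0/1 weights, which defines $B_J$.

Let $U_D(w)$ be the span of $D$ leading eigenvectors of $B_w$, omitting those with eigenvalue zero. Ties are broken by a fixed rule. This subspace is orthogonal to $W$, and $U_D(w)=U_n(w)$ for $D>n$.

The roots of the graph are the spans of at most $r$ columns of $X$. The children of $W$ are the subspaces $W+U_D(w)$, where $1\le D\le n$ and $w$ is one of the pools defined next.

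### Chunk Elimination

An *initial pool* is a set $\{j:\|z_j\|^2\le\theta\}$ with $\theta\ge0$. Given a set $J$, an integer $D$, a pivot $i$ and a threshold $\gamma>0$, a *chunk elimination* produces:

$$J^+=\big\{j\in J:\ \langle P_U^\perp z_i,z_j\rangle^2>\gamma\, z_j^TB_Jz_j\big\},\qquad U=U_D(J). \tag{3}$$

Every set obtained from an initial pool by at most $q$ chunk eliminations is a pool. Varying $\theta$, or varying $\gamma$, gives at most $n+1$ distinct sets, and these are found by sorting.

### Soft Elimination

For each $D$, start with $w=(1,\dots,1)$. While $B_w\ne0$, compute the scores $g_j=\|P_{U_D(w)}z_j\|^2$ and update:

$$w_j\leftarrow w_j\,(1-g_j/g_{\max}),\qquad g_{\max}=\max_{w_j>0}g_j. \tag{4}$$

Each update sets a positive weight to zero, so there are at most $n$ updates. Every vector in this sequence, including the first and the last, is a pool.

### The Search

**Algorithm 1: The Chunk-Pivot algorithm.**

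*Input:* $X$, $r$, $k$, $q$. *Output:* a set of $k$ outliers.

1. Generate all nodes of depth at most $rq^2+1$, where the roots have depth 0.
2. For each such node $W$ and each set $R$ of at most $r$ columns:
   - let $Q=\mathrm{span}\{P_Wx_j: j\in R\}$;
   - record the set of the $k$ columns of $X$ farthest from $Q$.
3. Return a recorded set $S$ with the smallest $E(S,r)$.

## 4 Guarantees of the Algorithm

Let $0<\eta\le1$ and $q=\lceil10/\eta\rceil$. Let $e^{**}$ be the error of the returned set, and put $C=2^{36}q^2r^5(12r)^{4q}$.

**Theorem 1. (Spectral bound)** The Chunk-Pivot algorithm runs in time $n^{O(r/\eta^3)}m$. For every input and every reference set:

$$e^{**}\le e^*+Ck^\eta\min_{t\in\{1,\dots,k\}}\Big(\xi_t+\frac kt\,\lambda\Big). \tag{5}$$

In particular:

$$e^{**}\le e^*+3Ck^\eta\min\Big\{\Big(\sum_{j=r+1}^{r+k}\lambda_j^2\Big)^{1/2},\ \ k^{1/3}\lambda\Big\}. \tag{6}$$

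**Theorem 2. (Square root bound)** Suppose $S_*$ is optimal. Then every set $S$ of size $s\le k$ satisfies:

$$e^{**}\le e^*+2Ck^\eta\sqrt{\lambda\,\big(E(S,r)-e^*+(r+s)\lambda\big)}. \tag{7}$$

### Proof of Theorems

In the lemmas we assume $\lambda>0$. Fix $t\in\{1,\dots,k\}$, and write $\xi=\xi_t$ and $\beta=\xi+\lambda k/t$. The analysis uses the parameters:

$$\kappa=(r+1)k+2,\quad K=\kappa^{1/q},\quad L=\kappa^{1/q^2},\quad \rho=2(12rL)^q,\quad d=\lceil 2^{13}r(KL\rho)^2\rceil .$$

The singular value decomposition of $X_I$ gives an $m\times r$ matrix $M$ and vectors $y_i\in\mathbb R^r$, $i\in I$, such that:

$$P_Vx_i=My_i,\qquad \sum_{i\in I}y_iy_i^T=\mathrm{Id},\qquad \sum_{i\in I}(P_V^\perp x_i)\,y_i^T=0. \tag{8}$$

At a subspace $W$, each inlier splits into a signal part and a noise part:

$$z_i=a_i+b_i,\qquad a_i=P_W^\perp My_i,\qquad b_i=P_W^\perp P_V^\perp x_i .$$

For $T\subseteq I$ define $A_T=\sum_{i\in T}a_ia_i^T$, $N_T=\sum_{i\in T}b_ib_i^T$ and $\sigma(T)=\operatorname{tr}A_T$. The signal missed by $W$ is $\Delta=\sigma(I)$. We measure progress by the determinant of:

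$$\Sigma(W)=\lambda\,\mathrm{Id}+M^TP_W^\perp M .$$

When a subspace $U\perp W$ is under discussion, a prime marks a quantity computed at $W+U$. For example, $z_j'=P_U^\perp z_j$.

Call $W$ *unfinished* if $\Delta>d\beta$. In that case:

$$\xi\le\Delta/d,\qquad \lambda\le\lambda k/t\le\Delta/d. \tag{9}$$

Call a child $W+U$ *useful* if $\det\Sigma(W+U)\le\det\Sigma(W)/L$ and $\lambda\dim U\le2d^2\beta$. We will follow useful children until we reach a node that is not unfinished.

**Lemma 1.** The following hold at every subspace $W$.

a. $B_I=A_I+N_I$, $\operatorname{rank}A_I\le r$, $\|N_I\|\le\lambda$ and $\lambda_{r+1}(B_I)\le\lambda$. Also, $B_T\preceq2A_T+2N_T$ for $T\subseteq I$.

b. If $T\subseteq I$ and $|T|\le t$, then $\|N_T\|_F^2\le\operatorname{tr}(N_TN_I)\le\xi^2$.

c. If $U=U_D(w)$ and $\mu=\lambda_{D+1}(B_w)$, then $\|B'_w\|=\mu$ and $\sum_{i\in I}w_i\|a_i'\|^2\le2r(\mu+\lambda)$.

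**Proof:** (a) The cross terms in $B_I$ vanish by (8), and $N_I=P_W^\perp GG^TP_W^\perp$. Weyl's inequality gives the bound on $\lambda_{r+1}(B_I)$. The last claim follows from $(a+b)(a+b)^T\preceq2aa^T+2bb^T$.

(b) The first inequality holds since $0\preceq N_T\preceq N_I$. Let $\Gamma\preceq G^TG$ be the Gram matrix of the $b_i$. Then $\operatorname{tr}(N_TN_I)=\sum_{i\in T}(\Gamma^2)_{ii}$. This is at most the sum of the $t$ largest eigenvalues of $\Gamma^2$, and hence at most $\sum_{j=r+1}^{r+t}\lambda_j^2$. It is also at most $\lambda\operatorname{tr}N_T\le\lambda H_t$.

(c) The projection $P_U^\perp$ removes the $D$ largest eigenvalues of $B_w$. The matrix $\sum_{i\in I}w_ia_i'a_i'^T$ has rank at most $r$. Since $a_i'=z_i'-b_i'$, it is dominated by $2B_w'+2N_I'$. ■

**Lemma 2.** There is a node $W_1$ of depth 1 with $\dim W_1\le2r$ and $\det\Sigma(W_1)\le(\kappa\lambda)^r$, such that $\|P_{W_1}^\perp x_i\|^2\le(r+1)\lambda$ for all $i\in I$.

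**Proof:** We use the maximal volume argument of (Goreinov and Tyrtyshnikov 2001). Choose $R\subseteq I$ of size $r$ maximizing $|\det(y_j)_{j\in R}|$. The maximum is positive by (8). Let $W_0$ be the root spanned by these columns of $X$.

For $i\in I\setminus R$, Cramer's rule gives $y_i=\sum_{j\in R}c_jy_j$ with $|c_j|\le1$. Thus $x_i-\sum_{j\in R}c_jx_j=Gc'$ for a vector with $\|c'\|^2\le r+1$. Every inlier is therefore within squared distance $(r+1)\lambda$ of $W_0$.

At $W_0$, let $J\supseteq I$ be the initial pool with $\theta=(r+1)\lambda$. Then:

$$\lambda_{r+1}(B_J)\le\lambda_{r+1}(B_I)+\operatorname{tr}B_{J\setminus I}\le\lambda+k(r+1)\lambda=(\kappa-1)\lambda .$$

Take $W_1=W_0+U_r(J)$. By Lemma 1, $\|A_I'\|\le\|B_J'\|\le(\kappa-1)\lambda$. The matrices $A_I'$ and $M^TP_{W_1}^\perp M$ have the same nonzero eigenvalues, so $\Sigma(W_1)\preceq\kappa\lambda\,\mathrm{Id}$. ■

**Lemma 3.** Let $U\perp W$. Suppose some weights $v_i\in[0,1]$ satisfy:

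$$r\lambda+\sum_{i\in I}v_i\|a_i'\|^2\le\frac1L\sum_{i\in I}v_i\|a_i\|^2 .$$

Then $\det\Sigma(W+U)\le\det\Sigma(W)/L$.

**Proof:** Write $\Sigma$ and $\Sigma'$ for the two matrices. Since $\sum_i\|y_i\|^2=r$, the assumption implies $\sum_iv_i\,y_i^T\Sigma'y_i\le\frac1L\sum_iv_i\,y_i^T\Sigma y_i$, with a positive right side. Hence some $y\ne0$ has $y^T\Sigma'y\le y^T\Sigma y/L$. As $0\prec\Sigma'\preceq\Sigma$, the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ lie in $(0,1]$, and one of them is at most $1/L$. ■

The next lemma treats the case where the missed signal is spread over many inliers.

**Lemma 4.** Suppose $W$ is unfinished, and $\sigma(T)\le\Delta/2$ for every $T\subseteq I$ with $|T|\le t$. Then $W$ has a useful child.

**Proof:** Consider soft elimination with $D=d\lceil k/t\rceil$. Let $w$ be the first pool for which $\mu=\lambda_{D+1}(B_w)$ satisfies:

$$D\mu<(1+k/t)(\Delta+D\lambda). \tag{10}$$

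It exists because $\mu=0$ at the last pool.

At each earlier update, the total weighted score is at least $D$ times the $(D+1)$st eigenvalue, and so at least $(1+k/t)(\Delta+D\lambda)$. By Lemma 1a the inliers contribute at most $\Delta+D\lambda$ to it. The outliers therefore lose at least $k/t$ times as much weight as the inliers. They can lose at most $k$ in total, so $\sum_{i\in I}(1-w_i)\le t$.

It follows that $\sum_{i\in I}(1-w_i)\|a_i\|^2$ is at most the sum of the $t$ largest values $\|a_i\|^2$. By assumption, this gives $\sum_{i\in I}w_i\|a_i\|^2\ge\Delta/2$.

From (9) and (10), $\mu\le(2k/t)(\Delta/D+\lambda)\le4\Delta/d$. For $U=U_D(w)$, Lemma 1c now gives:

$$r\lambda+\sum_{i\in I}w_i\|a_i'\|^2\le\frac{11r\Delta}{d}\le\frac{\Delta}{2L}.$$

Lemma 3 applies with $v=w$. Finally, $\lambda D\le2d\lambda k/t\le2d^2\beta$. ■

In the remaining case a few inliers carry much of the missed signal, and soft elimination might remove all of them. The following lemma is the core of the analysis. For a set $J$ write $\Theta(J)=\|B_{J\setminus I}\|_F$.

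**Lemma 5.** Suppose $W$ is unfinished. Let $T\subseteq I\cap J$ satisfy $|T|\le t$ and $\sigma(T)\ge\Delta/\rho$. Put $D=d^2+r$ and $U=U_D(J)$. Then at least one of the following holds.

a. $\det\Sigma(W+U)\le\det\Sigma(W)/L$.

b. $\Theta(J)>\Delta$, and some chunk elimination produces a set $J^+$ with:

$$\sigma(T\cap J^+)\ge\frac{\sigma(T)}{12rL},\qquad \Theta(J^+)\le\frac{\Theta(J)}{K}.$$

**Proof:** Write $\sigma=\sigma(T)$, $\sigma'=\operatorname{tr}A_T'$, $\Theta=\Theta(J)$ and $\mu=\lambda_{D+1}(B_J)$. The choice of $d$ ensures:

$$r\lambda\le\frac{6r\Delta}{d}\le\frac{\sigma}{2L}. \tag{11}$$

If $\sigma'\le\sigma/(2L)$, then Lemma 3 with the indicator of $T$ gives (a). We assume $\sigma'>\sigma/(2L)$ and prove (b).

*Step 1: the outliers dominate the pool.* Since $B_J\preceq B_I+B_{J\setminus I}$, Weyl's inequality gives:

$$\mu\le\lambda_{r+1}(B_I)+\lambda_{d^2+1}(B_{J\setminus I})\le\lambda+\Theta/d\le(\Delta+\Theta)/d .$$

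If $\Theta\le\Delta$, Lemma 1c and (11) would give $\sigma'\le6r\Delta/d\le\sigma/(2L)$. Therefore $\Theta>\Delta$ and $\mu\le2\Theta/d$.

*Step 2: four sums.* For $i\in T$ define:

$$\alpha_i=\sum_{j\in T}\langle a_i',a_j'\rangle^2,\qquad \nu_i=\sum_{j\in T}\big(\langle z_i',z_j'\rangle-\langle a_i',a_j'\rangle\big)^2,\qquad \omega_i=\sum_{j\in J\setminus I}\langle z_i',z_j'\rangle^2 .$$

Let $\alpha=\sum_{i\in T}\alpha_i=\|A_T'\|_F^2$. The rank of $A_T'$ is at most $r$, and $\sigma'>\Delta/(2L\rho)$. Hence:

$$\alpha\ge\sigma'^2/r,\qquad d\alpha\ge2^{11}K^2\Delta^2. \tag{12}$$

The difference inside $\nu_i$ equals $\langle a_i',b_j'\rangle+\langle b_i',a_j'\rangle+\langle b_i',b_j'\rangle$. Using (9) and Lemma 1 at $W+U$:

$$\sum_{i\in T}\nu_i\le6\operatorname{tr}(A_T'N_T')+3\|N_T'\|_F^2\le6\lambda\Delta+3\xi^2\le\frac{9\Delta^2}{d}. \tag{13}$$

The matrix $B'_{J\setminus I}$ has spectral norm at most $\mu$ and Frobenius norm at most $\Theta$. We use the first against the signal and the second against the noise:

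$$\sum_{i\in T}\omega_i\le2\operatorname{tr}(A_T'B'_{J\setminus I})+2\operatorname{tr}(N_T'B'_{J\setminus I})\le2\Delta\mu+2\xi\Theta\le\frac{6\Delta\Theta}{d}. \tag{14}$$

Using Lemma 1 at $W$, together with $\lambda,\xi\le\Delta<\Theta$:

$$\begin{aligned}\sum_{j\in T}z_j^TB_Jz_j&\le2\operatorname{tr}\big((A_T+N_T)(B_{J\setminus I}+A_I+N_I)\big)\\&\le2(\Delta+\xi)(\Theta+\Delta)+2\lambda\Delta+2\xi^2\le12\Delta\Theta .\end{aligned} \tag{15}$$

*Step 3: the pivot.* There is an $i\in T$ with $\alpha_i>0$ and:

$$\frac{\|a_i'\|^2}{\sigma'}+\frac{d\nu_i}{9\Delta^2}+\frac{d\omega_i}{6\Delta\Theta}\le\frac{3\alpha_i}{\alpha}. \tag{16}$$

Indeed, over the indices with $\alpha_i>0$ the right side sums to 3, while by (13) and (14) the left side sums to at most 3. Apply (3) with this pivot and with $\gamma=\alpha_i/(96\Delta\Theta)$. The inner product in (3) equals $\langle z_i',z_j'\rangle$.

*Step 4: enough signal survives.* By (12) and (16), $\nu_i\le27\Delta^2\alpha_i/(d\alpha)\le\alpha_i/8$. Each eliminated column has $\langle z_i',z_j'\rangle^2\le\gamma z_j^TB_Jz_j$. So (15) gives:

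$$\sum_{j\in T\setminus J^+}\langle a_i',a_j'\rangle^2\le2\gamma\cdot12\Delta\Theta+2\nu_i\le\frac{\alpha_i}{2}.$$

The other terms of $\alpha_i$ sum to at least $\alpha_i/2$, and by Cauchy-Schwarz $\|a_i'\|^2\,\sigma(T\cap J^+)\ge\alpha_i/2$. By (12) and (16), $\|a_i'\|^2\le3r\alpha_i/\sigma'$. Therefore:

$$\sigma(T\cap J^+)\ge\frac{\sigma'}{6r}\ge\frac{\sigma}{12rL}.$$

*Step 5: the outliers shrink.* We use $B_{J^+\setminus I}\preceq B_J$, and then (3), (16) and (12) in turn:

$$\Theta(J^+)^2\le\operatorname{tr}(B_{J^+\setminus I}B_J)=\sum_{j\in J^+\setminus I}z_j^TB_Jz_j\le\frac{\omega_i}{\gamma}\le\frac{1728\,\Delta^2\Theta^2}{d\alpha}\le\frac{\Theta^2}{K^2}.$$

This proves (b). ■

**Lemma 6.** Every unfinished node $W\supseteq W_1$ has a useful child.

**Proof:** By Lemma 4 we may assume that some $T\subseteq I$ has $|T|\le t$ and $\sigma(T)>\Delta/2$. Let $J_0$ be the initial pool with $\theta=(r+1)\lambda$. It contains $I$ by Lemma 2, and $\Theta(J_0)\le\operatorname{tr}B_{J_0\setminus I}<\kappa\lambda$.

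Apply Lemma 5 to $J_l$ and $T\cap J_l$ for $l=0,1,\dots$, putting $J_{l+1}=J_l^+$ as long as (a) fails. For $l\le q$ we have:

$$\sigma(T\cap J_l)\ge\frac{\Delta}{2(12rL)^l}\ge\frac\Delta\rho,\qquad \Theta(J_l)<\frac{\kappa\lambda}{K^l}.$$

The first inequality shows that the lemma remains applicable. At $l=q$ the second gives $\Theta(J_q)<\lambda\le\Delta$, which excludes (b). So (a) holds for some $l\le q$. The set $J_l$ is a pool, and $\lambda(d^2+r)\le2d^2\beta$. ■

**Lemma 7.** At any generated node $W$, Line 2 of the algorithm records a set $S$ with $E(S,r)\le e^*+\Delta+r\lambda\dim W$.

**Proof:** We use the following result of (Deshpande et al. 2006). Every matrix $Y$ has a set of at most $r$ columns whose span $Q$ satisfies $\|P_Q^\perp Y\|_F^2\le(r+1)\|Y-Z\|_F^2$ for all $Z$ of rank at most $r$.

Take $Y=P_WX_I$ and $Z=P_WP_VX_I$. The resulting $Q\subseteq W$ is examined in Line 2. By Lemma 1a:

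$$\begin{aligned}\|P_Q^\perp X_I\|_F^2&=\|P_W^\perp X_I\|_F^2+\|P_Q^\perp Y\|_F^2\\&\le\Delta+\|P_W^\perp G\|_F^2+(r+1)\|P_WG\|_F^2\\&=\Delta+e^*+r\|P_WG\|_F^2\ \le\ \Delta+e^*+r\lambda\dim W.\end{aligned}$$

Discarding the $k$ columns farthest from $Q$ leaves no more error with respect to $Q$ than discarding $S_*$. ■

**Proof of Theorem 1:** A QR factorization reduces the dimension to at most $n$ in time $O(mn^2)$. There are $n^{O(r)}$ roots, and each node has $n^{O(q)}$ children. The algorithm thus examines $n^{O(rq^3)}$ pairs $(W,R)$, each at polynomial cost.

If $\lambda=0$, some root contains all the inliers, and a set of error zero is recorded there.

Otherwise, start at $W_1$ and move to a useful child as long as the current node is unfinished. This is possible by Lemma 6. The determinant starts at no more than $(\kappa\lambda)^r$, is never below $\lambda^r$, and drops by a factor of at least $L=\kappa^{1/q^2}$ at each move. So there are at most $rq^2$ moves, and the final node $W$ is generated by the algorithm.

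At this node $\Delta\le d\beta$ and $\lambda\dim W\le2r\lambda+2rq^2d^2\beta$. Lemma 7 gives:

$$e^{**}-e^*\le(d+2r^2+2r^2q^2d^2)\,\beta\le3r^2q^2d^2\beta .$$

From the definitions, $d\le2^{16}r(12r)^{2q}\kappa^{5/q}$ and $\kappa^{10/q}\le(4rk)^\eta\le4rk^\eta$. The right side is therefore at most $Ck^\eta\beta$. Since $t$ was arbitrary, (5) follows.

For (6), the choice $t=k$ gives $\beta\le2(\sum_{j=r+1}^{r+k}\lambda_j^2)^{1/2}$. The choice $t=\lceil k^{2/3}\rceil$ gives $\beta\le(\sqrt t+k/t)\lambda\le3k^{1/3}\lambda$. ■

**Proof of Theorem 2:** Take a set of at most $k$ inliers attaining $H_k$. Delete $s$ of its members (all of them if there are fewer), including those in $S$, and call the rest $T$. Then $T\cap S=\emptyset$ and $|S\cup T|\le k$. Each column of $G$ has squared norm at most $\lambda$, so $\|G_T\|_F^2\ge H_k-s\lambda$.

Let $Q$ attain $E(S,r)$. Enlarging an outlier set never increases its error, so optimality gives $e^*\le E(S\cup T,r)\le E(S,r)-\|P_Q^\perp X_T\|_F^2$. Since $X_T^TX_T\succeq G_T^TG_T$:

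$$E(S,r)-e^*\ge\sum_{j>r}\lambda_j(X_T^TX_T)\ge\sum_{j>r}\lambda_j(G_T^TG_T)\ge H_k-(r+s)\lambda .$$

Thus $\xi_k\le\sqrt{\lambda H_k}$ is at most the square root in (7). So is $\lambda$, because $E(S,r)\ge e^*$. Now apply (5) with $t=k$. ■

## 5 Fractional Bounds and Comparison with Chunk-$A^*$

Suppose $e^*>0$. The ratio $\tau=e^*/\lambda$ measures the number of directions over which the error is spread. Since $\sum_{j>r}\lambda_j^2\le\lambda e^*$, inequality (6) gives:

$$\frac{e^{**}-e^*}{e^*}\le3Ck^\eta\min\Big\{\frac1{\sqrt\tau},\ \frac{k^{1/3}}{\tau}\Big\}. \tag{17}$$

If $\tau\ge k^c$ for a constant $c>0$, the choice $\eta=\min(1,c/4)$ gives relative sub-optimality $O(k^{-c/4})$ in polynomial time for fixed $r$. If $\tau=\Theta(n)$, the bound is $O(n^{-2/3+\eta})$. With $\epsilon$ this small, the exponent in the time bound of (Dahiya et al. 2021) is itself a power of $k$.

To compare with (1), consider a run of Chunk-$A^*$ with $0<\epsilon\le1$. Inequality (1) uses the worst subset in the final fringe, while (7) holds for each of them. Suppose one such subset $S$, of size $s$, satisfies:

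$$E(S,r)-e^*\ge\lambda\max\{r+s,\ 32C^2k^{2\eta}/\epsilon^2\}.$$

Then (7) gives $e^{**}-e^*\le\frac\epsilon2(E(S,r)-e^*)$, which implies (1). Beyond this point (1) grows linearly with the gap, (7) grows as its square root, and (6) does not depend on it. For smaller gaps (1) can be the tighter bound.

Our bounds refer to the unknown inliers. Unlike the fringe bounds of (Wan and Schweitzer 2021), they are not computed during the run.

## 6 A Limit on Further Improvement

When $e^*=0$, Theorem 1 produces an exact solution. This is NP-hard for unbounded $r$ (Khachiyan 1995), so a running time polynomial in $r$ cannot be expected. We now show that the choice of norm is also forced.

The *planted clique hypothesis* concerns two random graphs on $2m$ vertices. In the first, each edge is present independently with probability $1/2$. The second is obtained from the first by adding a clique on $\lceil m^{1/2-\delta}\rceil$ random vertices. The hypothesis states that for each fixed $0<\delta<1/2$, no randomized polynomial time test distinguishes them with error probability tending to zero.

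It was applied to sparse PCA in (Berthet and Rigollet 2013). The matrix of entrywise products below, and its restricted isometry property, were used for an algorithmic purpose in (Błasiok et al. 2024).

**Theorem 3. (Lower bound)** Let $2<p\le\infty$, $0\le\eta<\frac14-\frac1{2p}$ and $C'>0$. Under the planted clique hypothesis, no randomized polynomial time algorithm for $r=1$ finds, on every $\pm1$ matrix and with probability at least $2/3$, a set of $k$ outliers with:

$$e^{**}\le e^*+C'k^\eta\,\|(\lambda_2,\lambda_3,\dots)\|_p ,$$

where $e^*$ and the $\lambda_j$ refer to an optimal set.

**Proof:** We use the following consequence of (Rudelson and Vershynin 2008); see (Foucart and Rauhut 2013, Theorem 12.31). Let an $m\times n$ matrix have independent, identically distributed $\pm1$ rows whose second moment matrix is the identity. There is an absolute constant $C_0$ such that if $m\ge C_0s\log^4n$, then with probability $1-o(1)$ as $n\to\infty$:

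$$\text{every submatrix of } s \text{ columns has squared spectral norm at most } 2m. \tag{18}$$

Choose $\delta>0$ with $3\delta<\frac12-\frac1p-2\eta$. Split the vertices into $m$ left and $m$ right vertices. Let $\chi_{uv}=1$ for an edge and $\chi_{uv}=-1$ otherwise. The matrix $X$ has a row for each left vertex $u$ and a column for each pair $\{v,v'\}$ of distinct right vertices, with entry $\chi_{uv}\chi_{uv'}$. Put:

$$n=\binom m2,\qquad h=\lfloor m^{1/2-\delta}/3\rfloor,\qquad s=\binom h2,\qquad k=n-s .$$

Every column has squared norm $m$. A set $J$ of $s$ retained columns therefore has error $sm-\|X_J\|^2$.

Without a planted clique, the rows are independent and the entries within a row are uncorrelated. Since $s\le m^{1-2\delta}$, property (18) holds with probability $1-o(1)$.

Now plant the clique. With probability $1-o(1)$, property (18) held before planting, and the clique has $h'\ge h$ left vertices and at least $h$ right vertices. Only the $h'$ rows of the clique change. Let $I$ be any optimal set of inliers. Splitting $X_I$ into these rows and the others gives:

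$$\lambda_1+\lambda_2\le h's+4m .$$

The pairs among $h$ right clique vertices give $s$ columns that contain an $h'\times s$ block of ones. By optimality $\lambda_1\ge h's$, and so $\lambda_2\le4m$. There are at most $m$ nonzero eigenvalues, and hence $\|(\lambda_2,\lambda_3,\dots)\|_p\le4m^{1+1/p}$.

Since $k\le m^2$, a successful run of the assumed algorithm retains a set $J$ with:

$$\|X_J\|^2\ge hs-4C'm^{1+1/p+2\eta}.$$

Here $hs=\Theta(m^{3/2-3\delta})$. By the choice of $\delta$, the right side exceeds $2m$ for large $m$.

Run the algorithm $m$ times, and report a clique if some retained set has $\|X_J\|^2>2m$. Both error probabilities tend to zero, contradicting the hypothesis. ■

## 7 Conclusions

We described a polynomial time search for PCA outliers at fixed rank, whose sub-optimality depends only on $r$, $\eta$, $k$ and the discarded spectrum of the inliers. Up to a factor $O(k^\eta)$ with arbitrarily small $\eta$, the $\ell_2$ norm of that spectrum is achievable. Under the planted clique hypothesis no $\ell_p$ norm with $p>2$ is.

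For bounds of the form $O(k^a\lambda_{r+1})$, Theorem 1 achieves every $a>1/3$ and Theorem 3 excludes every $a<1/4$. We leave open the exponents in between, and the design of a practical variant.
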